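# Exact Risk Inflation in Sparse Regression with Unknown Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of searching for relevant features when neither their number nor the noise level is known. For a linear model with $n$ samples, $p$ features and at most $K$ relevant ones, the cost was known to grow exponentially in $h=2K\log p/n$, with an undetermined constant in the exponent. We prove that the minimax risk inflation under the least favorable design is $(1+o(1))\,2\log p\cdot(e^h-1)/h$, provided that $h$ is bounded, $K\to\infty$, $K=o(n)$ and $\log K=o(\log p)$. For unbounded $h$ we identify the exponent and show that sparsity stops reducing the risk inflation at $h\sim\log K$. More generally, we characterize the risks that one estimator can attain simultaneously at all sparsity levels. The upper bounds follow from a finite-sample result that holds for every design: there is an estimator with zero degrees of freedom whose residual sum of squares never exceeds the minimum of an information criterion. Its existence is derived from the isoperimetric inequality.

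## 1. Introduction

Many learning problems offer far more candidate features than samples, and only a few of the features matter. A learner has to find them from the data, so it predicts less accurately than an oracle that knows them. The size of this loss determines how many features can be searched with a given sample.

The classical tools for the search are information criteria, such as Mallows' Cp (Mallows, 1973), AIC (Akaike, 1974) and BIC (Schwarz, 1978). Foster and George (1994) compared such criteria by their *risk inflation*, the largest ratio of the risk to that of the oracle. For orthogonal features and a known noise variance $\sigma^2$, the best possible value is asymptotically $2\log p$ (see also Donoho and Johnstone, 1994). For general designs, the worst-case minimax risk with $k$ relevant features is of order $\sigma^2\min\{k\log(ep/k),n\}$. It is attained without knowing $k$ if $\sigma$ is known (Birgé and Massart, 2001; Abramovich and Grinshtein, 2010; Rigollet and Tsybakov, 2011). Su and Candès (2016) obtained the sharp constant for i.i.d. Gaussian designs with $k\log p=o(n)$.

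In practice $\sigma$ is unknown, and for $p>n$ the full model typically leaves no residuals from which to estimate it. Scale-free versions of the Lasso address this under conditions on the design (Belloni et al., 2011; Sun and Zhang, 2012). Giraud (2008) and Baraud et al. (2009) treated arbitrary designs. Verzelen (2012) discovered an obstruction that appears once $k\log(p/k)$ exceeds a multiple of $n$. For some designs, an estimator either has risk of order $n\sigma^2$ when there is no signal, or has risk at least
$$c_1\sigma^2k\log(p/k)\exp\{c_2k\log(p/k)/n\}$$
for some $k$-sparse signal. The criterion of Baraud et al. (2009) satisfies an upper bound of the same form with other constants. Giraud et al. (2012) survey these results.

Because one of the constants lies in the exponent, these bounds do not determine even the order of the risk. They also leave open how much can be gained at one sparsity level by giving up accuracy at another. To our knowledge, neither question has been answered. Our goal is to answer both.

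We use the minimum value of an information criterion as a target for an estimator with zero degrees of freedom. The training error of such an estimator is unbiased for its prediction error at every noise level. If it reaches the target, the criterion therefore becomes a risk bound.

This paper makes four contributions.

1. For any finite family of linear models, we prove that the target can be reached. This gives a finite-sample oracle inequality that requires no estimate of $\sigma$ (Theorem 8 and Corollary 9).
2. Let $h_k=2k\log(p/k)/n$. We show that the attainable risks are described by the curves $n\sigma^2\{\alpha^2+(1-\alpha)^2(e^{h_k}-1)\}$, $\alpha\in[0,1]$. Asymptotically, each curve is attainable on every design, and on one design every estimator lies above some curve (Theorems 3 and 10).
3. We deduce the minimax risk inflation with unknown variance, including the exact exponent (Theorem 11).
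4. We show that the minimax risk falls to $(1+o(1))n\sigma^2(1-e^{-h_k})$ if either $k$ or $\sigma$ is known (Theorem 12 and Proposition 13).

Section 2 introduces the problem and divergence-free estimators. Section 3 establishes the lower bound. Section 4 develops the matching estimator. Section 5 gives extensions and limitations, and Section 6 concludes. Standard tools and all proofs are collected in the appendices.

## 2. Background

This section fixes the notation and reviews the two concepts on which the analysis rests.

### 2.1 Preliminaries

We observe
$$y=\theta+\sigma\varepsilon,\qquad \theta=X\beta,\qquad\varepsilon\sim\mathcal N(0,I_n),$$
where $X\in\mathbb R^{n\times p}$ is a fixed design, and $\beta$ and $\sigma>0$ are unknown. An estimator $\hat\theta$ is a measurable function of $y$ that may depend on $X$. By Jensen's inequality, randomization cannot reduce its risk. Its *risk profile* is
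$$\rho_k(\hat\theta,X)=\sup_{\|\beta\|_0\le k,\ \sigma>0}\ \sigma^{-2}\,\mathbb E\|\hat\theta-X\beta\|^2,\qquad 0\le k\le K .$$
Logarithms are natural, $h_0=0$, and
$$h_k=\frac{2k\log(p/k)}n,\qquad \Phi(\alpha,h)=\alpha^2+(1-\alpha)^2(e^h-1).$$

Asymptotic statements refer to sequences $(n,p,K)$ with $K\ge1$, and hold from some term onward. We use two conditions, of which the second implies the first.

- **(A)** $K/n\to0$ and $p/K\to\infty$.
- **(B)** $K/n\to0$, $p\to\infty$ and $\log K/\log p\to0$.

For example, $K\asymp\log p\asymp\sqrt n$ satisfies (B) with $h_K\asymp1$.

### 2.2 Risk Inflation

Least squares on $k$ known, linearly independent features has risk $k\sigma^2$. Following Foster and George (1994), we define the minimax risk inflation by
$$\mathrm{RI}(n,p,K)=\sup_X\ \inf_{\hat\theta}\ \max_{0\le k\le K}\frac{\rho_k(\hat\theta,X)}{k+1}.$$
The added $1$ plays the role of their intercept. The estimator $\hat\theta=y$ ignores sparsity and shows that $\mathrm{RI}\le n$.

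### 2.3 Divergence-free Estimators

The degrees of freedom of an estimator equal its expected divergence (Stein, 1981). We call a measurable map $\hat\mu:\mathbb R^n\to\mathbb R^n$ of at most linear growth *divergence-free* if
$$\int\hat\mu(y)^\top\nabla f(y)\,dy=0\qquad\text{for all }f\in C_c^\infty(\mathbb R^n).$$

Linear estimators with zero trace were used by Li (1985) to interpret generalized cross-validation. Nonlinear estimators with zero or zero expected divergence appear in message passing (Ma and Ping, 2017) and in denoising with an unknown noise level (Batson and Royer, 2019; Tachella et al., 2025). Their advantage is the following form of Stein's identity.

**Proposition 1.** *If $\hat\mu$ is divergence-free, then for all $\theta\in\mathbb R^n$, $\sigma>0$ and $\alpha\in[0,1]$,*
$$\mathbb E\|\alpha y+(1-\alpha)\hat\mu(y)-\theta\|^2=n\sigma^2\alpha^2+(1-\alpha)^2\big(\mathbb E\|y-\hat\mu(y)\|^2-n\sigma^2\big).$$

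*Proof.* See Appendix B.

The risk is thus controlled by the residual alone. It remains to find how small the residual of a divergence-free estimator can be. We first establish the limit that applies to all estimators.

## 3. Analysis of a Least Favorable Design

The difficulty is that a sparse signal with weak noise can imitate pure noise with a larger variance. This is the mechanism in Verzelen (2012), and Reeves et al. (2019) use a similar comparison for random designs. We quantify the imitation by a soft-covering argument (Han and Verdú, 1993; Cuff, 2013), extended to the posterior mean.

**Lemma 2.** *Let $s\in(0,1)$, $t=1-s$ and $\delta\in(0,1/2)$, and suppose that $\frac d2\log(1/s)\le(1-2\delta)\log N$. Draw $x_1,\dots,x_N$ independently from $\mathcal N(0,tI_d)$. Independently, draw $J$ uniformly from $\{1,\dots,N\}$ and $\varepsilon\sim Q=\mathcal N(0,I_d)$, and set $y=x_J+\sqrt s\,\varepsilon$. Given the $x_j$, let $P$ be the law of $y$ and $\bar x(y)$ the posterior mean of $x_J$. With $\zeta=N^{-\delta^2/4}$,*
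$$\mathbb E\|P-Q\|_1\le3\zeta^{1/2},\qquad\mathbb E\|\bar x(y)-ty\|^2\le3\zeta^{1/3}\,dst .$$

*Proof.* See Appendix B.

The data reveal almost nothing about $s$, yet the best estimate is close to $(1-s)y$. An estimator must therefore use essentially one shrinkage factor $\alpha$ for all these noise levels.

**Theorem 3.** *Under (B), there are a sequence $\eta\to0$ and designs $X$ with the following property. For every estimator $\hat\theta$ there is $\alpha\in[0,1]$ such that*
$$\rho_k(\hat\theta,X)\ge(1-\eta)\,n\,\Phi\big(\alpha,(1-\eta)h_k\big)\qquad\text{for all }0\le k\le K .$$

*Proof.* See Appendix B.

**Remark 4.** If $\rho_0=o(n)$, then $\alpha\to0$. For bounded $h_K$, Theorem 3 then gives $\rho_k\ge(1-o(1))n(e^{h_k}-1)$ for $1\le k\le K$. On this design, an estimator that is consistent without a signal has a larger maximal risk than $y$ itself once $h_k$ stays above $\log2$.

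## 4. Divergence-free Approach to Sparse Estimation

We now show that the curves in Theorem 3 are attainable on every design. The argument applies to arbitrary families of models, and we specialize it to feature subsets in Section 4.4.

### 4.1 The Information Criterion

Let $\{L_S\}$ be a finite family of affine subspaces of $\mathbb R^n$, with dimensions $D_S$ and weights $w_S>0$ satisfying $\sum_Sw_S\le1$. Fix an integer $m$ with $\max_SD_S+2\le m\le n-2$. Define
$$\lambda_S=\frac{2\log(e/w_S)+D_S\log\frac n{m-D_S-1}}{n-m-1},\qquad \mathrm{IC}_S(y)=\frac{n\,e^{\lambda_S}}{n-D_S}\operatorname{dist}(y,L_S)^2,\tag{1}$$
and let $G(y)=\min_S\mathrm{IC}_S(y)^{1/2}$. Nothing in (1) depends on $\sigma$. For a subset of $k$ features with residual sum of squares $\mathrm{RSS}_S$, the leading terms of $n\log\mathrm{IC}_S$ will be $n\log\mathrm{RSS}_S+2k\log(p/k)$.

### 4.2 A Weighted Isoperimetric Inequality

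We seek a residual $T(y)=y-\hat\mu(y)$ with divergence $n$ and length at most $G(y)$. This is a flow problem with capacity $G$. As in the continuous max-flow min-cut theorem (Strang, 1983), it is solvable if no cut has too small a capacity.

We first verify the cut condition when the sublevel sets of the capacity are unions of ellipsoids.

**Lemma 5.** *Let $\nu\ge2$ and $c_S\in\mathbb R^\nu$, and let $A_S$ be positive definite $\nu\times\nu$ matrices with operator norm at most $1$. Define*
$$g(z)=\min_S\,(w_S\det A_S)^{-1/(\nu-1)}\|A_S(z-c_S)\|.$$
*Then $\int g\,\|\nabla f\|\ge(\nu-1)\int|f|$ for all $f\in C_c^\infty(\mathbb R^\nu)$.*

*Proof.* See Appendix B.

The sublevel sets of $G$ are unions of unbounded tubes, so the lemma does not apply directly. However, a tube becomes an ellipsoid once $m$ randomly oriented coordinates of $y$ are fixed. These coordinates locate the coefficients of each model, much as the training samples of Berger and Pericchi (1996) do. The next lemma computes the cost of this step.

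**Lemma 6.** *Let $V$ be a uniformly random linear subspace of $\mathbb R^n$ of dimension $\nu=n-m\ge2$. Let $L$ be an affine subspace of dimension $D\le m-2$, and let $\Pi$ be the orthogonal projection onto its normal space. Denote by $\Delta$ the determinant of the quadratic form $z\mapsto\|\Pi z\|^2$ on $V$. Then $\Delta>0$ almost surely, and for every $y$,*
$$\mathbb E\Big[\Delta^{-\frac1{\nu-1}}\big(\operatorname{dist}(y,L)^2-\operatorname{dist}(y,L+V)^2\big)\Big]\le\frac\nu{n-D}\Big(\frac n{m-D-1}\Big)^{\frac D{\nu-1}}\operatorname{dist}(y,L)^2 .$$

*Proof.* See Appendix B.

Averaging Lemma 5 over the slices parallel to $V$ gives the required inequality.

**Proposition 7.** *For all $f\in C_c^\infty(\mathbb R^n)$, we have $\int G\,\|\nabla f\|\ge n\int|f|$.*

*Proof.* See Appendix B.

### 4.3 The Estimator and Its Mean Squared Error

**Theorem 8.** *There is a divergence-free estimator $\hat\mu$ such that*
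$$\|y-\hat\mu(y)\|^2\le\min_S\mathrm{IC}_S(y)\qquad\text{for all }y\in\mathbb R^n .$$

*Proof.* See Appendix B.

For $\alpha\in[0,1]$, we define $\hat\theta_\alpha=\alpha y+(1-\alpha)\hat\mu(y)$.

**Corollary 9.** *For all $\theta\in\mathbb R^n$ and $\sigma>0$,*
$$\mathbb E\|\hat\theta_\alpha-\theta\|^2\le\min_S\Big\{n\sigma^2\Phi(\alpha,\lambda_S)+(1-\alpha)^2\frac{n\,e^{\lambda_S}}{n-D_S}\operatorname{dist}(\theta,L_S)^2\Big\}.$$

*Proof.* See Appendix B.

This bound holds at every sample size. It requires no restriction on the size of $\theta$ or on the angles between the models, and none of the models has to be correct.

### 4.4 Parameter Tuning for Feature Subsets

For $S\subset\{1,\dots,p\}$ with $|S|\le K$, let $L_S$ be the span of the corresponding columns of $X$. We choose
$$w_S=2^{-|S|-1}\binom p{|S|}^{-1},\qquad m=\max\Big\{2K+2,\ \Big\lceil\frac n{\log(p/K)}\Big\rceil\Big\}.\tag{2}$$

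**Theorem 10.** *Under (A), there is a sequence $\eta\to0$ such that, for every design $X$ and every $\alpha\in[0,1]$, the tuning (2) gives*
$$\rho_0(\hat\theta_\alpha,X)\le n\alpha^2+4,\qquad\rho_k(\hat\theta_\alpha,X)\le n\,\Phi\big(\alpha,(1+\eta)h_k\big)\quad\text{for }1\le k\le K .$$

*Proof.* See Appendix B.

Theorems 3 and 10 match under (B). In particular, they show that the exponential factor in the risk is $\exp\{(2+o(1))k\log(p/k)/n\}$.

### 4.5 The Minimax Risk Inflation

It remains to optimize over $\alpha$. Let
$$h=\frac{2K\log p}n,\qquad\Psi(u)=n\Big(1+\sqrt{K/(e^u-1)}\Big)^{-2}.$$

**Theorem 11.** *Suppose that (B) holds and $K\to\infty$. There is a sequence $\eta\to0$ such that*
$$(1-\eta)\Psi\big((1-\eta)h\big)\le\mathrm{RI}(n,p,K)\le(1+\eta)\Psi\big((1+\eta)h\big).$$
*Consequently, if $h$ is bounded, then*
$$\mathrm{RI}(n,p,K)=(1+o(1))\,2\log p\cdot\frac{e^h-1}h .$$
*For fixed $c\in(0,1)$, we have $\mathrm{RI}=o(n)$ if $h\le(1-c)\log K$, and $\mathrm{RI}=(1-o(1))n$ if $h\ge(1+c)\log K$.*

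*Proof.* See Appendix B.

In this setting, the value $2\log p$ of Foster and George remains valid if and only if $K\log p=o(n)$. When $2K\log p$ exceeds $n\log K$ by a constant factor, no estimator has an asymptotically smaller risk inflation than $y$ on the least favorable design.

## 5. Extensions

The exponential growth requires both $k$ and $\sigma$ to be unknown. This section computes what is gained by knowing either one, and then relaxes the Gaussian assumption.

### 5.1 Known Sparsity

For known $k$, we can minimize $\Phi(\alpha,h_k)$ over $\alpha$. This sharpens the known order $\min\{k\log(ep/k),n\}$ to an asymptotic equivalence, without condition (B).

**Theorem 12.** *For any sequence $(n,p,k)$ with $k\ge1$ and $p/k\to\infty$,*
$$\sup_X\inf_{\hat\theta}\rho_k(\hat\theta,X)=(1+o(1))\,n\,(1-e^{-h_k}).$$
*The same formula holds if the estimator may depend on $\sigma$.*

*Proof.* See Appendix B.

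### 5.2 Known Variance

For known $\sigma$, the shrinkage can be chosen from the data in the manner of James and Stein (1961). In the setting of Section 4.1, let $\Lambda=\max_S\{ne^{\lambda_S}/(n-D_S)\}^{1/2}$.

**Proposition 13.** *Suppose that $2\Lambda\le n$, and define*
$$\tilde\theta=y-\frac{(n-2\Lambda)\sigma^2}{G(y)^2+\sigma^2}\,\big(y-\hat\mu(y)\big).$$
*For every $S$ and $\theta\in L_S$, we have $\sigma^{-2}\,\mathbb E\|\tilde\theta-\theta\|^2\le n(1-e^{-\lambda_S})+4\Lambda+1$.*

*Proof.* See Appendix B.

Under (B) with bounded $h_K$, the tuning (2) gives $\Lambda=O(1)$. Hence $\tilde\theta$ attains the value in Theorem 12 simultaneously for $1\le k\le K$, and has risk $O(\sigma^2)$ at $\beta=0$. Compare this with Remark 4 and Theorem 10. For estimators that are consistent at $\beta=0$, not knowing $\sigma$ multiplies the worst-case minimax risk by
$$(1+o(1))\frac{e^{h_k}-1}{1-e^{-h_k}}=(1+o(1))\,(p/k)^{2k/n}.$$

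### 5.3 Spherically Symmetric Noise

**Remark 14.** Proposition 1, Corollary 9 and Theorem 10 hold whenever $\varepsilon$ has a spherically symmetric density and $\mathbb E\|\varepsilon\|^2=n$. The estimator is unchanged and does not need to know the density. The proof is in Appendix B.

### 5.4 Limitations

The estimator $\hat\mu$ is obtained by duality. It need not be sparse, and we give no efficient algorithm for it. Our results describe statistical limits only.

For $h\to\infty$, the bounds match up to a factor $1+o(1)$ in the exponent. Theorem 3 also needs $\log K=o(\log p)$. When $K$ is a fixed power of $p$, Theorems 10 and 12 still apply, but we do not know the exact cost of an unknown variance.

## 6. Conclusions

We have identified the risks that can be attained in sparse regression when the sparsity and the noise level are both unknown. Under the least favorable design they form a one-parameter family of curves, which determines the minimax risk inflation. The upper bounds rest on the fact that a scale-free information criterion dominates the residual sum of squares of an estimator with zero degrees of freedom. Constructing such an estimator explicitly, and treating polynomially large sparsity, remain open.

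## Appendix A. Standard tools

In $\mathbb R^\nu$, $\nu\ge2$, we write $|F|$ for Lebesgue measure, $\mathcal H$ for $(\nu-1)$-dimensional Hausdorff measure, and $\omega$ for the volume of the unit ball. We use two results from Federer (1969).

- **Isoperimetric inequality.** If $F$ is compact and $|F|\ge\omega a^\nu$, then its topological boundary satisfies $\mathcal H(\partial F)\ge\nu\omega a^{\nu-1}$.
- **Coarea formula.** If $f$ is Lipschitz and $g\ge0$ is Borel, then $\int g\,\|\nabla f\|=\int_{\mathbb R}\int_{\{f=u\}}g\,d\mathcal H\,du$.

## Appendix B. Proofs of main results

### Proof of Proposition 1

Let $T(y)=y-\hat\mu(y)$. Since $\int y^\top\nabla f=-n\int f$, the definition of divergence-free gives
$$\int T^\top\nabla f=-n\int f\tag{3}$$
for $f\in C_c^\infty$.

Identity (3) extends to all $f\in W^{1,1}(\mathbb R^n)$ with $\int\|y\|\,\|\nabla f\|<\infty$. For compactly supported $f$, this follows by mollification, because $T$ is locally bounded. In general, apply it to $f(y)\chi(y/r)$, where $\chi\in C_c^\infty$ equals $1$ on the unit ball. Since $T$ grows at most linearly, the term containing $\nabla\chi$ is at most a constant times $\int_{\|y\|\ge r}|f|$, which vanishes as $r\to\infty$. The other terms converge by dominated convergence.

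Now let $f$ be the density of $y$. Then $\nabla f=-\sigma^{-2}(y-\theta)f$, so
$$\mathbb E\,T^\top(y-\theta)=n\sigma^2.\tag{4}$$
Therefore
$$\mathbb E\|y-\theta-(1-\alpha)T\|^2=n\sigma^2-2(1-\alpha)n\sigma^2+(1-\alpha)^2\,\mathbb E\|T\|^2,$$
which rearranges to the claim. ∎

### Proof of Lemma 2

Let $\mathbb E_*$ and $\mathbb P_*$ refer to a pair $x\sim\mathcal N(0,tI_d)$, $y=x+\sqrt s\,\varepsilon$. Under this law, $y\sim Q$, and $x-ty\sim\mathcal N(0,stI_d)$ is independent of $y$. Let $\ell(x,y)$ be the density of $\mathcal N(x,sI_d)$ with respect to $Q$, and put $\iota=\frac d2\log(1/s)$.

*Step 1: the tail of $\ell$.* We have $\log\ell=\iota+\frac12(y+\varepsilon)^\top(y-\varepsilon)$. The vectors $y\pm\varepsilon$ are independent Gaussian vectors with coordinate variances $2(1\pm\sqrt s)$. For $z\in[0,1]$, it follows that
$$\mathbb E_*e^{z(\log\ell-\iota)}=(1-z^2t)^{-d/2}\le e^{z^2\iota},$$
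where we used the convexity of $u\mapsto-\log(1-u)$. Let $E=\{\ell>N^{1-\delta}\}$. Markov's inequality with $z=\delta/2$ gives
$$\mathbb P_*(E)\le\exp\{-z\delta\log N+z^2\log N\}=\zeta .$$

*Step 2: approximation by the sample.* For a scalar or vector function $u(x,y)$, define
$$u_N(y)=\frac1N\sum_{j=1}^N\ell(x_j,y)\,u(x_j,y).$$
Its mean over the $x_j$ is $\mathbb E_*[u\mid y]$. Split $u=u\mathbf 1_E+u\mathbf 1_{E^c}$. Bound the first part by the triangle inequality and the second by its variance. This yields
$$\begin{aligned}\mathbb E\int\big\|u_N-\mathbb E_*[u\mid y]\big\|\,dQ&\le2\,\mathbb E_*\big[\|u\|\mathbf 1_E\big]+\Big(\frac1N\mathbb E_*\big[\ell\,\|u\|^2\mathbf 1_{E^c}\big]\Big)^{1/2}\\&\le\big(2\zeta^{1/2}+N^{-\delta/2}\big)\big(\mathbb E_*\|u\|^2\big)^{1/2}\le3\big(\zeta\,\mathbb E_*\|u\|^2\big)^{1/2}.\end{aligned}\tag{5}$$
The choice $u=1$ proves the first claim.

*Step 3: the posterior mean.* For $u=x-ty$, we have $\mathbb E_*[u\mid y]=0$ and $u_N\,dQ=(\bar x-ty)\,dP$. With $W=\|\bar x(y)-ty\|$, inequality (5) gives $\mathbb EW\le3(\zeta dst)^{1/2}$. Jensen's inequality gives $\mathbb EW^4\le\mathbb E_*\|x-ty\|^4\le3(dst)^2$. By Hölder's inequality,
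$$\mathbb EW^2\le(\mathbb EW)^{2/3}(\mathbb EW^4)^{1/3}\le3\zeta^{1/3}dst .$$
∎

### Proof of Theorem 3

*Step 1: the design.* Let $N=\lfloor p/K^2\rfloor$, so that $\log N\sim\log p$. By (B), we can choose $\delta\to0$ with $\delta^2\log N/\log(2K)\to\infty$. Then $K^2\zeta^{1/3}\to0$. Define
$$1-\eta_1=(1-2\delta)\,\frac n{n+K}\,\frac{\log N}{\log p},\qquad s_k=e^{-(1-\eta_1)h_k},\qquad t_k=1-s_k .$$
Note that $\eta_1\to0$.

For each $k\in\{1,\dots,K\}$, partition the $n$ coordinates into $k$ nonempty blocks of size at most $(n+K)/k$. For each block, create $N$ columns supported on it, with independent $\mathcal N(0,t_k)$ entries. This uses at most $K^2N\le p$ columns. Set the remaining columns to zero. By the choice of $\eta_1$, each block at level $k$ satisfies the hypothesis of Lemma 2 with $s=s_k$.

*Step 2: the priors.* At level $k$, take $\sigma^2=s_k$. Let $\theta$ be the sum of $k$ columns, one chosen uniformly and independently from each block of that level. For a fixed design, let $\mathbb E_k$ be the resulting expectation, $P_k$ the law of $y$, and $\bar\theta_k(y)$ the posterior mean. At level $0$, take $\theta=0$, $\sigma^2=s_0=1$ and $t_0=0$, so that $P_0=\mathcal N(0,I_n)$.

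Consider the following function of the random design:
$$\sum_{k=1}^K\Big\{\|P_k-P_0\|_1+\frac{\mathbb E_k\|\bar\theta_k-t_ky\|^2}{ns_kt_k}+\Big|\frac{\mathbb E_k\|\theta\|^2}{nt_k}-1\Big|\Big\}.\tag{6}$$
The laws and the posteriors factorize over blocks, and $\mathbb E_k\|\theta\|^2/(nt_k)$ is distributed as $\chi^2_{nN}/(nN)$. By Lemma 2, the mean of (6) is at most
$$\gamma=3K^2\zeta^{1/2}+3K\zeta^{1/3}+K\sqrt{2/(nN)}\to0 .$$
Fix a design for which (6) is at most $\gamma$.

*Step 3: a common shrinkage factor.* Let $\hat\theta$ be any estimator, and let $a(y)$ be the point of $[0,1]$ closest to $y^\top\hat\theta(y)/\|y\|^2$. Then
$$\|\hat\theta(y)-ty\|^2\ge(a(y)-t)^2\|y\|^2\qquad\text{for all }t\in[0,1].$$
Let $p_k$ be the density of $P_k$, and let $M$ be the measure with density $n^{-1}\|y\|^2\min_{0\le k\le K}p_k(y)$. The function $p_0-\min_kp_k$ lies between $0$ and $p_0$, and its integral is at most $\gamma$. Since $\mathbb E_0\|y\|^4\le3n^2$, the Cauchy–Schwarz inequality gives $M(\mathbb R^n)\ge1-\sqrt{3\gamma}$.

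Set $\alpha=\int a\,dM/M(\mathbb R^n)$. By Jensen's inequality, for every $0\le k\le K$,
$$Z_k:=\mathbb E_k\|\hat\theta-t_ky\|^2\ge n\int(a-t_k)^2\,dM\ge\big(1-\sqrt{3\gamma}\big)\,n\,(\alpha-t_k)^2.\tag{7}$$
For $k=0$, this is the required bound.

*Step 4: the risk at level $k\ge1$.* We drop the index on $s_k$ and $t_k$. We may assume that $Z_k<\infty$, since otherwise the risk is infinite. By (6),
$$\mathbb E_k\|\theta-ty\|^2=s^2\,\mathbb E_k\|\theta\|^2+nst^2\ge(1-\gamma)nst .$$
Conditioning on $y$ in the cross term and using (6) again, we obtain
$$\begin{aligned}\mathbb E_k\|\hat\theta-\theta\|^2&=Z_k+\mathbb E_k\|\theta-ty\|^2-2\,\mathbb E_k(\hat\theta-ty)^\top(\bar\theta_k-ty)\\&\ge Z_k+(1-\gamma)nst-2\sqrt{\gamma Z_k\,nst}\ \ge\ (1-2\sqrt\gamma)(Z_k+nst).\end{aligned}$$
Divide by $\sigma^2=s$ and apply (7). The prior is supported on $k$-sparse vectors, so
$$\rho_k\ge(1-4\sqrt\gamma)\,n\Big\{\frac{(\alpha-t)^2}s+t\Big\}=(1-4\sqrt\gamma)\,n\Big\{\alpha^2+(1-\alpha)^2\frac ts\Big\}.$$
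Since $t/s=e^{(1-\eta_1)h_k}-1$, the theorem holds with $\eta=\max\{\eta_1,4\sqrt\gamma\}$. ∎

### Proof of Lemma 5

*Step 1: the sublevel sets have small boundaries.* For $\tau>0$, the set $\{g\le\tau\}$ is the union of the ellipsoids
$$E_S=\{z:\|A_S(z-c_S)\|\le\tau_S\},\qquad\tau_S=\tau\,(w_S\det A_S)^{1/(\nu-1)} .$$
Since $\|A_S\|\le1$, the convex set $E_S$ contains the ball with center $c_S$ and radius $\tau_S$. Hence $(z-c_S)^\top\mathbf n(z)\ge\tau_S$ on $\partial E_S$, where $\mathbf n$ is the outer unit normal. The divergence theorem gives $\tau_S\,\mathcal H(\partial E_S)\le\nu|E_S|=\nu\omega\tau_S^\nu/\det A_S$. Therefore
$$\sum_S\mathcal H(\partial E_S)\le\sum_S\nu\omega\,w_S\,\tau^{\nu-1}\le\nu\omega\tau^{\nu-1}.\tag{8}$$

*Step 2: the inequality for sets.* Let $\Omega$ be bounded and open, with $|\Omega|=\omega a^\nu$. The set $F=\overline\Omega\cup\bigcup_SE_S$ is compact, and
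$$\partial F\subset\big(\partial\Omega\cap\{g>\tau\}\big)\cup\bigcup_S\partial E_S .$$
The isoperimetric inequality for $F$ and (8) imply
$$\mathcal H\big(\partial\Omega\cap\{g>\tau\}\big)\ge\nu\omega\,(a^{\nu-1}-\tau^{\nu-1}).$$
Integrating over $\tau\in(0,a)$ gives
$$\int_{\partial\Omega}g\,d\mathcal H\ge(\nu-1)\,\omega a^\nu=(\nu-1)|\Omega| .$$

*Step 3: the inequality for functions.* For $u>0$, apply Step 2 to $\Omega=\{|f|>u\}$, whose boundary lies in $\{|f|=u\}$. The coarea formula gives
$$\int g\,\|\nabla f\|\ge(\nu-1)\int_0^\infty\big|\{|f|>u\}\big|\,du=(\nu-1)\int|f| .$$
∎

### Proof of Lemma 6

We use the factorization of Wilks' statistic (Muirhead, 1982) and include its derivation. The inequality is trivial for $y\in L$, so let $y\notin L$. Let $u_1,\dots,u_D$ be an orthonormal basis of the direction space of $L$. Let $u_{D+1}$ be the unit vector pointing to $y$ from its projection onto $L$. Define
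$$b_i=\operatorname{dist}\big(u_i,\ V+\operatorname{span}(u_1,\dots,u_{i-1})\big)^2,\qquad1\le i\le D+1 .$$

Let $U=(u_1,\dots,u_D)$, and let the columns of $B$ be an orthonormal basis of $V$. Then
$$\Delta=\det(I_\nu-B^\top UU^\top B)=\det\big(U^\top(I_n-BB^\top)U\big).$$
The last expression is the Gram determinant of the projections of $u_1,\dots,u_D$ onto $V^\perp$. Hence $\Delta=\prod_{i\le D}b_i$. Moreover, $\operatorname{dist}(y,L+V)^2=b_{D+1}\operatorname{dist}(y,L)^2$.

By rotation invariance, we may fix $V$ and obtain $u_1,\dots,u_{D+1}$ by Gram–Schmidt orthonormalization of independent standard Gaussian vectors $\xi_1,\dots,\xi_{D+1}$. With $H_i=\operatorname{span}(\xi_1,\dots,\xi_{i-1})$,
$$b_i=\frac{\operatorname{dist}(\xi_i,V+H_i)^2}{\operatorname{dist}(\xi_i,H_i)^2}.$$
Given the earlier vectors, this is a ratio of squared norms of projections of $\xi_i$ onto nested subspaces of dimensions $m-i+1$ and $n-i+1$. Thus the $b_i$ are independent, with $b_i\sim\mathrm{Beta}\big(\frac{m-i+1}2,\frac\nu2\big)$. In particular, $\Delta>0$ almost surely, and
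$$\mathbb E(1-b_{D+1})=\frac\nu{n-D},\qquad\mathbb E\,b_i^{-1}=\frac{n-i-1}{m-i-1}\le\frac n{m-D-1}\quad(i\le D).$$
Jensen's inequality gives $\mathbb E\,b_i^{-1/(\nu-1)}\le(\mathbb E\,b_i^{-1})^{1/(\nu-1)}$. Multiplying these bounds proves the lemma. ∎

### Proof of Proposition 7

Let $V$ be as in Lemma 6, and let $P_V$ be the orthogonal projection onto it. Write $\Pi_S$ and $\Delta_S$ for the quantities associated with $L_S$. Almost surely, all $\Delta_S$ are positive. Define
$$g_V(y)^2=\min_S\,(w_S^2\Delta_S)^{-1/(\nu-1)}\big(\operatorname{dist}(y,L_S)^2-\operatorname{dist}(y,L_S+V)^2\big).$$

Fix $x\in V^\perp$. On $V$, the function $z\mapsto\operatorname{dist}(x+z,L_S)^2$ is quadratic, with leading term $\|\Pi_Sz\|^2$ and minimum $\operatorname{dist}(x,L_S+V)^2$. Consequently, for some $c_S\in V$,
$$\operatorname{dist}(x+z,L_S)^2-\operatorname{dist}(x+z,L_S+V)^2=\|A_S(z-c_S)\|^2,$$
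where $A_S$ is the positive square root of $P_V\Pi_S$ restricted to $V$. We have $\|A_S\|\le1$ and $\det A_S=\Delta_S^{1/2}$.

Lemma 5 therefore applies on the slice $x+V$. Integrating over $x$ gives
$$(\nu-1)\int|f|\le\int g_V\,\|P_V\nabla f\| .\tag{9}$$

For each $y$, we have $\mathbb E\|P_V\nabla f(y)\|^2=\frac\nu n\|\nabla f(y)\|^2$. The expectation of a minimum is at most the minimum of the expectations, so Lemma 6 and (1) give
$$\mathbb E\,g_V(y)^2\le\frac\nu n\,e^{-2/(\nu-1)}\,G(y)^2 .$$
Take expectations in (9), and apply the Cauchy–Schwarz inequality with respect to $V$ at each $y$. This yields
$$(\nu-1)\int|f|\le\frac\nu n\,e^{-1/(\nu-1)}\int G\,\|\nabla f\| .$$
The claim follows from $\nu/(\nu-1)\le e^{1/(\nu-1)}$. ∎

### Proof of Theorem 8

Consider the subspace $\{G\nabla f:f\in C_c^\infty\}$ of $L^1(\mathbb R^n;\mathbb R^n)$, with the Euclidean norm on values. By Proposition 7, the linear functional $G\nabla f\mapsto-n\int f$ is well defined and has norm at most $1$.

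By the Hahn–Banach theorem and the duality between $L^1$ and $L^\infty$, there is a Borel vector field $v$ such that $\|v(y)\|\le1$ for all $y$ and
$$\int G\,v^\top\nabla f=-n\int f\qquad\text{for all }f\in C_c^\infty .$$
Set $\hat\mu(y)=y-G(y)v(y)$. This map grows at most linearly, and the last display shows that it is divergence-free. Finally, $\|y-\hat\mu(y)\|\le G(y)$. ∎

### Proof of Corollary 9

For every $S$, we have $\mathbb E\operatorname{dist}(y,L_S)^2=\operatorname{dist}(\theta,L_S)^2+(n-D_S)\sigma^2$. Theorem 8 then gives
$$\mathbb E\|y-\hat\mu\|^2\le n\sigma^2e^{\lambda_S}+\frac{n\,e^{\lambda_S}}{n-D_S}\operatorname{dist}(\theta,L_S)^2 .$$
Substitute this into Proposition 1. ∎

### Proof of Theorem 10

Let $q=\log(p/K)\to\infty$. Under (A), we have $n\to\infty$ and $m=o(n)$, so $m$ satisfies the requirements of Section 4.1. For $|S|=k\le K$, we have $D_S\le k$ and $m-D_S-1\ge m/2\ge n/(2q)$.

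For $k\ge1$, the bounds $\binom pk\le(ep/k)^k$ and $\log(p/k)\ge q$ give
$$\lambda_S\le\frac{2\log(2e)+2k\log(2ep/k)+k\log(2q)}{n-m-1}\le\frac n{n-m-1}\Big(1+\frac{4\log(2e)+\log(2q)}{2q}\Big)h_k .$$
Define $1+\eta$ as the factor multiplying $h_k$. Every $k$-sparse signal lies in some $L_S$ with $|S|=k$, so Corollary 9 proves the bound on $\rho_k$.

For $S=\emptyset$, we have $n(e^{\lambda_S}-1)\to2\log(2e)<4$. This proves the bound on $\rho_0$. ∎

### Proof of Theorem 11

Write $B(u)=n(e^u-1)/K$. Balancing the two terms shows that
$$\min_{\alpha\in[0,1]}\max\big\{n\alpha^2,\ (1-\alpha)^2B(u)\big\}=\Psi(u).\tag{10}$$
Both terms equal $\Psi(u)$ at the minimizer.

*Lower bound.* Apply Theorem 3 at $k=0$ and $k=K$. Since $h_K\sim h$ and $K/(K+1)\to1$, identity (10) gives the claim.

*Upper bound.* Let $u=(1+\eta)h$, with $\eta$ from Theorem 10, and let $B=B(u)$. Note that $B\ge2\log p\to\infty$. Since $(1+\eta)h_k\le ku/K$, we have, for $1\le k\le K$,
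$$\frac{\rho_k(\hat\theta_\alpha,X)}{k+1}\le\frac{n\alpha^2}{k+1}+(1-\alpha)^2B_k,\qquad B_k=\frac{n(e^{ku/K}-1)}k .$$
The quantity $B_k$ is increasing in the real variable $k$, and $B_K=B$. We show that $\mathrm{RI}\le(1+o(1))\Psi(u)$. By passing to subsequences, it suffices to treat two cases.

If $B/n\to0$, take $\alpha=0$. Then $\mathrm{RI}\le\max\{4,B\}=(1+o(1))\Psi(u)$.

If $B/n$ is bounded away from zero, then $u\to\infty$ and $\Psi(u)\asymp n$. Take the minimizer $\alpha$ in (10). The ratio $\rho_k/(k+1)$ is bounded as follows.

- For $k=0$, it is at most $\Psi(u)+4$.
- For $1\le k<K/2$, we have $B_k\le2B/(e^{u/2}+1)=o(B)$, so it is at most $(\frac12+o(1))\Psi(u)$.
- For $k\ge K/2$, it is at most $(1+2/K)\Psi(u)$.

Since $\Psi$ is increasing, enlarging $\eta$ gives both inequalities with a single sequence.

*Consequences.* If $h$ is bounded, then $\Psi((1\pm\eta)h)\sim B(h)=2\log p\cdot(e^h-1)/h$. The last two assertions hold because $(e^{(1\pm\eta)h}-1)/K$ tends to $0$ in the first case and to $\infty$ in the second. ∎

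### Proof of Theorem 12

By passing to subsequences, we may assume that $k/n$ either tends to zero or is bounded away from zero. In the second case, $h_k\to\infty$. By concavity, $u\sim u'$ implies $1-e^{-u}\sim1-e^{-u'}$.

*Upper bound.* If $k/n\to0$, apply Theorem 10 with $K=k$, $u=(1+\eta)h_k$ and $\alpha=1-e^{-u}$. Then $\Phi(\alpha,u)=1-e^{-u}$. In the second case, take $\hat\theta=y$.

*Lower bound.* Let $N=\lfloor p/k\rfloor$, and choose $\delta\to0$ with $\delta^2\log N\to\infty$. Partition the coordinates into $\min\{k,n\}$ nonempty blocks of size at most $d=\lceil n/\min\{k,n\}\rceil$. Set
$$u=\frac{2(1-2\delta)\log N}d,\qquad s=e^{-u},\qquad t=1-s .$$
Construct the columns and the prior for this single level as in the proof of Theorem 3, with $\sigma^2=s$. By orthogonality and Lemma 2, the Bayes risk averaged over the design is
$$\mathbb E\|\theta-ty\|^2-\mathbb E\|\bar\theta-ty\|^2\ge(1-3\zeta^{1/3})\,nst .$$
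Thus, for some design, every estimator satisfies $\rho_k\ge(1-o(1))n(1-e^{-u})$, even if it knows $\sigma$. Finally, $u\sim h_k$ in the first case and $u\to\infty$ in the second. ∎

### Proof of Proposition 13

Let $T=y-\hat\mu$ and $\psi=(n-2\Lambda)\sigma^2/(G^2+\sigma^2)$. The function $G$ is $\Lambda$-Lipschitz, and $\|T\|\le G$. Hence, almost everywhere,
$$T^\top\nabla\psi\ge-2\Lambda\psi,\qquad\psi^2\|T\|^2\le(n-2\Lambda)\sigma^2\psi .$$
Applying (3) to the product of $\psi$ and the density of $y$ gives
$$\mathbb E\,\psi\,T^\top(y-\theta)=\sigma^2\,\mathbb E(n\psi+T^\top\nabla\psi)\ge(n-2\Lambda)\sigma^2\,\mathbb E\psi .$$
It follows that $\sigma^{-2}\,\mathbb E\|\tilde\theta-\theta\|^2\le n-(n-2\Lambda)\,\mathbb E\psi$.

For $\theta\in L_S$, we have $\mathbb EG^2\le n\sigma^2e^{\lambda_S}$. Jensen's inequality then yields
$$(n-2\Lambda)\,\mathbb E\psi\ge\frac{(n-2\Lambda)^2}{ne^{\lambda_S}+1}\ge ne^{-\lambda_S}-4\Lambda-1,$$
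which proves the claim. ∎

### Proof of Remark 14

We use the spherical version of Stein's identity (Fourdrinier et al., 2018). Suppose that $y$ has density $\varphi(\|y-\theta\|)$, and set
$$f(y)=\int_{\|y-\theta\|}^\infty r\,\varphi(r)\,dr .$$
Then $\nabla f=-(y-\theta)\,\varphi(\|y-\theta\|)$. Integration in polar coordinates gives $n\int f=\mathbb E\|y-\theta\|^2=n\sigma^2$. The second moment is finite, so $f$ belongs to the class for which (3) holds, and (4) follows. Apart from (4), the three proofs use only the mean and covariance of $\varepsilon$, which are $0$ and $I_n$. ∎
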